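# Tensor Block Model: Sharp clustering threshold for proportions $\tau=d^{-\beta}$, $0<\beta<1/2$

Claude

*Autonomous unpublished manuscript*

## 1 Accuracy threshold

We study the model
$$\mathcal Y=\Theta+\mathcal E,\qquad \Theta=\mathcal C\times_1\boldsymbol M_1\times_2\cdots\times_K\boldsymbol M_K\in\mathbb R^{d\times\cdots\times d},$$
with membership matrices $\boldsymbol M_k\in\{0,1\}^{d\times R_k}$. The entries of $\mathcal E$ are independent and satisfy $\mathbb E e^{\lambda\mathcal E_{i_1,\dots,i_K}}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. Any link function is absorbed into $\mathcal C$, whose entries are the block means. As in Hu [1] and Wang and Zeng [2], the loss is
$$MCR(\hat{\boldsymbol M}_k,\boldsymbol M_k)=\max_{r,\ a\ne a'}\min\{D^{(k)}_{ar},D^{(k)}_{a'r}\},$$
where $D^{(k)}_{ar}$ is the fraction of indices lying in true cluster $a$ and estimated cluster $r$.

Let $\mathcal P(\tau,\delta)$ be the class of $\Theta$ in which every cluster has proportion at least $\tau$, and any two slices of $\mathcal C$ on the same mode differ by at least $\sqrt\delta$ in some entry. An estimator is told $\tau,\delta,\sigma$ and the $R_k$, and returns $d\times R_k$ membership matrices. Thus $MCR<1/d$ means exact recovery. Put
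$$\Delta^2=\delta(\tau d)^{K-1}/\sigma^2 .$$

For the identity link and a fixed variance bound, the bound on $\mathbb P(MCR\ge\epsilon)$ in [1, Theorem 1.1] is nontrivial only if $\Delta^2\gtrsim\epsilon^{-2}\tau^{1-2K}$. We find how far this requirement can be lowered, including the constant. We take $\epsilon$ at most about $\tau^2$, because a random balanced partition already has $MCR\approx\tau^2$ when all proportions equal $\tau$.

**Theorem 1.1.** *Fix $K\ge2$, $0<\beta<1/2$, $2\beta\le\alpha\le1$ and $c>0$. Let $d\to\infty$ with $\tau=d^{-\beta+o(1)}$, $\epsilon=d^{-\alpha+o(1)}$ and $\Delta^2=c\log d$, where $\tau d$ and $\epsilon d$ are positive integers. Define*
$$c^*=\begin{cases}\max\{8\alpha,\ 2K\beta\}&\text{if }\epsilon d\ge2\text{ for all }d,\\[2pt] \max\{2(1+\sqrt{1+\beta})^2,\ 2K\beta\}&\text{if }\epsilon d=1\text{ for all }d.\end{cases}$$

*(a) If $c<c^*$ and the noise is $N(0,\sigma^2)$, every estimator satisfies*
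$$\sup_{\Theta\in\mathcal P(\tau,\delta)}\mathbb P\Big(\max_k MCR(\hat{\boldsymbol M}_k,\boldsymbol M_k)\ge\epsilon\Big)\to1 .$$

*(b) If $c>c^*$, there is an estimator, defined by exhaustive search, for which this supremum tends to $0$ uniformly over the noise distributions.*

For $\epsilon d\ge2$ the threshold is therefore $\Delta^2\sim\max\{8\log(1/\epsilon),\,2K\log(1/\tau)\}$. It is logarithmic even when the core has far more than $d$ unknown entries. Section 2.1 shows that the MLE can then need a polynomially larger gap.

*Proof.* Write $s=\tau d$, $R=1/\tau$ and $\ell=\log d$, so that $R_k\le R$. An index on any mode is called a row. Step 1 proves (a), and Steps 2–6 prove (b). Three deterministic lemmas used in these steps follow the proof.

**1. Lower bounds.** In each case we give a prior with fixed $R_1,\dots,R_K$ under which every estimator succeeds with probability $o(1)$.

Suppose $R_k=2$ and both true clusters have at least $2\epsilon d$ rows. Then $MCR<\epsilon$ implies that fewer than $2\epsilon d$ rows are misplaced after relabeling. Indeed, each estimated cluster meets some true cluster in fewer than $\epsilon d$ rows, and this cannot be the same true cluster for both.

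*The case $c<8\alpha$.* Let $\Theta=\sqrt\delta\,\mathbf 1_{A_1}\otimes\cdots\otimes\mathbf 1_{A_K}$. Fix $A_2,\dots,A_K$ of size $s$, and choose $A_1$ by fair coins. With probability $1-o(1)$ both clusters on mode 1 have at least $d/3$ rows, so $\Theta\in\mathcal P(\tau,\delta)$.

Row $i$ has a sufficient statistic $T_i\sim N(\pm\Delta/2,1)$. With probability $1-o(1)$, there are $d^{1-c/8+o(1)}$ rows with $|T_i|\le1/\Delta$. Given $\mathcal Y$, their labels are independent and take each value with probability at least $1/4$. Either labeling of the estimate therefore errs on at least a fifth of them with probability $1-o(1)$. This exceeds $2\epsilon d$.

*The case $c<2K\beta$.* Use the same $\Theta$, with independent uniform sets $A_1,\dots,A_K$ of size $s$. If $\mathcal Y$ were pure noise independent of these sets, the success probability would be at most
$$\Big[2(d+1)^{2\epsilon d}\Big/\tbinom ds\Big]^K\le e^{-(K\beta-o(1))s\ell},$$
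because $\epsilon d=o(s)$. Under the actual law, the log likelihood ratio against pure noise is $N(cs\ell/2,cs\ell)$. Changing measure bounds the success probability by $o(1)+e^{(c/2-K\beta+o(1))s\ell}=o(1)$.

*The case $\epsilon d=1$ and $c<2(1+\sqrt{1+\beta})^2$.* The class contains all models with larger gaps, so we may assume $c$ is close to this bound. Use labels $0,\dots,q$ on every mode, with $q=\lfloor R/4\rfloor$. The core is $\sqrt\delta$ at $(r,\dots,r)$ for $r\ge1$ and zero elsewhere. On modes $2,\dots,K$, fix the partitions so that each nonzero label has $s$ rows.

On mode 1, fix $s$ rows of each label. Each of the remaining rows, at least $d/2$ in number, independently receives label $0$ with probability $1/2$ and a uniform nonzero label otherwise. Exact recovery identifies all their labels. Its probability is thus at most $(1-p)^{d/2}$, where $p$ is the Bayes error for one row.

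A row yields $T\sim N(0,I_q)$ under label $0$ and $T\sim N(\Delta e_r,I_q)$ under label $r$. Let $t=\Delta/2+(\log q)/\Delta$. On $\{\max_rT_r\ge t\}$, the average density of the nonzero labels is at least the density of label $0$. Hence
$$p\ge\tfrac12\mathbb P_0(\max_rT_r\ge t)\ge\tfrac14\min\Big\{1,\ d^{\,\beta-(\sqrt c/2+\beta/\sqrt c)^2/2+o(1)}\Big\}.$$
The exponent exceeds $-1$ when $|\sqrt c-\sqrt{2(1+\beta)}|<\sqrt2$. So $pd\to\infty$, which completes (a).

**2. The estimator.** Rescale so that $\delta=1$, and give every entry mass $s^{-(K-1)}$. Inner products and the norms $\|\cdot\|$, $\|\cdot\|_1$ of slices and tensors refer to this mass. A *block* of a slice is a product of $K-1$ clusters, so its mass is at least $1$. Set
$$\rho=\ell^{-2},\qquad \omega=\lceil e^{\ell^{1/3}}\rceil^{-2},\qquad\gamma=e^{-\ell^{2/3}} .$$
In the list $\ell,\,1/\omega,\,1/\gamma,\,d$, each term outgrows every fixed power of the previous one. In particular $R/\gamma=o(\gamma s)$, since $\beta<1/2$.

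For a slice $x$ define
$$[x]_t=t\,\mathrm{sgn}(x)\mathbf 1\{|x|\ge t\},\qquad S(x)=\max_{\rho\le t\le\ell}\|[x]_t\|^2 .$$
If $x$ is constant on blocks, then $[x]_t$ occupies at most $\|[x]_t\|^2/t^2$ blocks. A *level* is a multiple of $\omega$ in $(0,\ell]$. Since $c>\max\{16\beta,2K\beta\}$, we can fix $\eta\in(0,1/8)$ with
$$c(1-2\eta)^2>16\beta,\qquad c(1-\eta)^2(1-6\eta)>2K(\beta+6\eta).\tag{1}$$
Put $Q=\max\{3,500K/(c\eta)\}$. All $O$ and $o$ terms below are uniform over $\mathcal P(\tau,\delta)$.

A *description* of a tensor $V$ given a candidate $\Theta$ is a string in a prefix code, from which a decoder who knows $\Theta$ can compute $V$. We use finitely many formats. Each is specified where it is needed, and none involves the data. Lengths are measured in *words* of $\log_2d$ bits, with the following costs:

- a row costs $1+o(1)$, and a cluster label at most $\beta+o(1)$;
- a signed block costs $O(1)$, and a level $o(1)$;
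- a nonempty $n$-subset of a known set of size at most $N$ costs at most $n\log_d(eN/n)+o(n)$.

Every string starts with its format, a mode, and $\lceil\log_2\ell\rceil$ zeros, at total cost $o(1)$. Let $h_\Theta(V)\in(0,\infty]$ be the length of the shortest description. Kraft's inequality gives $\sum_Vd^{-h_\Theta(V)}\le1/\ell$.

We *accept* $\Theta\in\mathcal P(\tau,\delta)$ if
$$|\langle\mathcal Y-\Theta,V\rangle|\le\|V\|\sqrt{2h_\Theta(V)/c}\quad\text{for all }V\ne0.\tag{2}$$
The estimator returns the memberships of any accepted candidate with the given numbers of clusters, and is arbitrary if there is none. The variable $\langle\mathcal E,V\rangle$ has variance proxy $\|V\|^2/(c\ell)$, so the truth is accepted with probability at least $1-2/\ell$.

It remains to prove a deterministic statement: for large $d$, any two accepted candidates $\Theta,\Theta'$ have $MCR<\epsilon$ on every mode. Denote their memberships by $\boldsymbol M,\boldsymbol M'$ and their lengths by $h,h'$. Put $\mathcal X=\Theta-\Theta'$.

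Call $V'$ *close* to $V$ if $V-V'$ is a sum of at most two tensors $W$ with $\|W\|=o(\|V\|)$ and $\|W\|^2h'(W)=o(\|V\|^4)$. Suppose also that $\langle\mathcal X,V\rangle\ge\theta\|V\|^2$ with $0<\theta\le1$. Apply (2) to $V$ under $\Theta$, and to $V'$ and each $W$ under $\Theta'$. This gives
$$(\theta-o(1))\|V\|\le\sqrt{2/c}\,\Big(\sqrt{h(V)}+\sqrt{h'(V')}\Big).\tag{3}$$
When $V'=V$, (3) holds for every $\theta>0$ and has no error term. Unless stated otherwise, we define $V$ by assigning slices to some rows of one mode and zero to the others.

**3. Cost of describing one membership given the other.** Fix a mode. A *cell* is a nonempty set $a\cap r$, where $a$ is a cluster of $\Theta$ and $r$ is a cluster of $\Theta'$. Every row $i$ in it has the slice $X_i=\Theta_a-\Theta'_r$ of $\mathcal X$. Let $P$ and $P'$ average a slice over the blocks of $\Theta$ and $\Theta'$, respectively. By the gap condition, each $r$ has at most one cell with $\|PX_i\|_\infty<1/2$, and each $a$ has at most one with $\|P'X_i\|_\infty<1/2$.

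We use three terms.

- A cell is *matched* if $\|PX_i\|_\infty,\|P'X_i\|_\infty\le\omega$. Its two clusters are then called matched, and each is the unique *partner* of the other. Rows outside matched cells are *stray*.
- A cell is *thin in $r$* if $|a\cap r|<\gamma|r|$, and *thin in $a$* if $|a\cap r|<\gamma|a|$.
- A cell is *large* if it has at least $1/\gamma$ rows. The other cells are thin in both clusters, and fill at most a fraction $R/(\gamma s)$ of any cluster.

Let $m$ be the maximum, over modes and over the two kinds of thinness, of the number of rows in thin cells.

Given $\boldsymbol M'$, describe $\boldsymbol M$ mode by mode as follows. In each $r$, list the labels of the cells that are not thin in $r$. Specify each of these cells as a subset of $r$, omitting one with the smallest $\|PX_i\|_\infty$. Then list the rows of the cells thin in $r$, with their labels, at two words per row. Describe $\boldsymbol M'$ given $\boldsymbol M$ symmetrically. Let $H_0$ be the maximum of $1$ and these two lengths.

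We claim that on every mode, for every $A>0$,
$$\#\big\{i\text{ in large cells}:\ \max(\|[PX_i]_t\|^2,\|[P'X_i]_t\|^2)\ge A\text{ for some }t\in[\omega,\ell]\big\}\le\frac{68H_0}{cA}.\tag{4}$$
For each cell counted, round $t$ down to a level and assign the corresponding $[PX_i]_t$ or $[P'X_i]_t$ to all its rows. Then $\langle\mathcal X,V\rangle\ge\|V\|^2$, and each row contributes at least $A/4$ to $\|V\|^2$.

Given either candidate, describe the other membership, and then the labels, level and signed blocks of each cell. The cells are large, so at most $\gamma\|V\|^2/\omega^2$ blocks are listed. Thus $h(V),h'(V)\le H_0+1+o(\|V\|^2)$. By (3), $\|V\|^2\le17H_0/c$, which proves (4).

The cells specified as subsets in the description of $\boldsymbol M$ are large and have $\|PX_i\|_\infty\ge1/2$. By (4) they contain $O(H_0)$ rows, and each such row costs $\log_d(e/\gamma)+o(1)=o(1)$. The same holds for $\boldsymbol M'$. Therefore
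$$H_0\le2Km+O(R/\gamma)+o(H_0),\qquad\text{so}\qquad H_0\le H:=3K(m+\gamma s).\tag{5}$$

Taking $A=\omega^2$ in (4) shows that large cells contain $O(H/\omega^2)$ stray rows. Consequently, on each mode of either candidate,
$$\text{the clusters with at least half their rows stray have total size at most }U:=C_0H/\omega^2,\tag{6}$$
for a constant $C_0\ge1$. This includes all unmatched clusters, of which there are at most $U/s$.

**4. Thin cells contain fewer than $\gamma s$ rows.** Suppose instead that $m\ge\gamma s$. Then $H\le6Km$ and $U=O(m/\omega^2)$.

Let $a\ne b$ be matched clusters of $\Theta$, with partners $a',b'$. Lemma 1 gives a level $t\ge\rho/2$ such that $v_{ab}=[\Theta_a-\Theta_b]_t$ and $v'_{ab}=[\Theta'_{a'}-\Theta'_{b'}]_t$ satisfy
$$\|v_{ab}\|^2\ge(1-o(1))S(\Theta_a-\Theta_b)\ge1-o(1),\qquad\|v_{ab}-v'_{ab}\|^2\le9\omega^{1/4}\|v_{ab}\|^2.$$
Moreover,
$$\langle y,v_{ab}\rangle\ge(1-2\omega/t)\|v_{ab}\|^2\quad\text{whenever }\|Py-(\Theta_a-\Theta_b)\|_\infty\le2\omega.\tag{7}$$

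Suppose $V$ assigns slices $\pm v_{ab}$ to at least $\eta m/3$ rows, and $V'$ assigns the corresponding $\pm v'_{ab}$. Describing $\boldsymbol M$, and then all rows, levels and signed blocks, gives
$$h'(V-V')\le H+O(\ell^4\|V\|^2)=O(\ell^4\|V\|^2).$$
Since $\omega^{1/4}\ell^4\to0$, $V'$ is close to $V$.

*(i) On each mode, at most $\eta m$ stray rows have both clusters matched.*

Suppose there are $n>\eta m$. Such a row lies in $a\cap b'$, where $b'$ is the partner of some $b\ne a$. Assign it $v_{ab}$. By (7) we may take $\theta=1-o(1)$. Given either candidate, list the set of rows, and for each row its other label and its level. Since $d/n\le d^{\beta+o(1)}$, both lengths are at most $(2\beta+o(1))n$. Then (3) gives $c\le16\beta+o(1)$, contradicting (1).

*(ii) On each mode, at most $\eta m$ rows lie in cells $a\cap r$ that are thin in $a$, with $a$ unmatched and $r$ matched. The same holds with the candidates exchanged.*

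Suppose there are more. Within each $a$, sort these cells into at most $2\ell$ classes in which sizes agree within a factor of two. Within a class, repeatedly pair two cells $a\cap b_1'$ and $a\cap b_2'$ for which the partners $b_1,b_2$ satisfy $S(\Theta_{b_1}-\Theta_{b_2})\ge2(1-2\eta)^2$. By Lemma 3(a), only $O(1)$ cells per class remain. They contain $O(\ell\gamma U)=o(m)$ rows in all.

From the two cells of each pair take equally many rows, as many as possible. This selects $n\ge\eta m/3$ rows. Assign $v_{b_2b_1}$ to those from the first cell and $-v_{b_2b_1}$ to those from the second. For rows $i_1,i_2$ in the two cells, $X_{i_1}-X_{i_2}=\Theta'_{b_2'}-\Theta'_{b_1'}$. So (7) allows $\theta=1/2-o(1)$, while $\|V\|^2\ge(2-o(1))(1-2\eta)^2n$.

To describe $V$ or $V'$, first give a table with one entry per paired cell, holding its labels, sign and level. This costs $O(RU/s)=o(m)$ words. Then specify the selected pairs (row, table entry).

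- Given $\Theta$, there are at most $U$ eligible rows, each compatible with at most $R$ entries.
- Given $\Theta'$, there are $d$ rows, each compatible with at most $U/s$ entries.

In both cases we need an $n$-subset of a set of size at most $RU$, which costs at most $(\beta+o(1))n$. Then (3) gives $c(1-2\eta)^2\le16\beta+o(1)$, contradicting (1).

*(iii) The remaining thin rows give a contradiction.*

By symmetry, assume that $m$ is attained on mode $k$ by cells thin in their $\Theta'$-cluster. In this part, a *thin row* is a row in a cell of that kind.

On every mode, at most $3\eta m$ thin rows belong to matched $\Theta$-clusters. Indeed, (i) and the exchanged form of (ii) cover the stray ones. A thin matched cell lies in a cluster counted in (6), so such cells contain at most $\gamma U=o(m)$ rows.

This lets us shorten the description of $\boldsymbol M$ given $\boldsymbol M'$. On each mode, list the labels of the unmatched $\Theta$-clusters. Then give their thin rows, with labels, as a subset of size at most $m$ in a set of size at most $dU/s=RU$. The other thin rows cost two words each, and the remaining terms in (5) are $o(m)$. The new length is at most
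$$K(\beta+6\eta+o(1))m.\tag{8}$$

On mode $k$, at least $(1-3\eta)m$ thin rows lie in cells $a\cap r$ with $a$ unmatched. For most of them we choose a block of $\Theta$ on which $|PX_i|\ge1-\eta$.

- Suppose $r$ has a partner $b$. By (ii), we lose at most $\eta m$ rows by discarding cells thin in $a$. At most $1/\gamma$ such cells remain in each $a$. For each, choose a block where $|\Theta_a-\Theta_b|\ge1$. On it, $|PX_i|\ge1-\omega$.
- Suppose $r$ is unmatched. Discard cells that are not large, losing at most $UR/(\gamma s)=o(m)$ rows. Discard those with $S(PX_i)>Q$, losing at most $\eta m$ rows by (4). Lemmas 2 and 3(b), with $\mu=P\Theta'_r$, supply a suitable block in a list $\Lambda(a)$ of size $O(\ell^6)$ that does not depend on $r$. There are $\ell^{O(1)}$ exceptional cells per $r$. Being thin, they contain at most $\ell^{O(1)}\gamma U=o(m)$ rows in all.

We retain $n\ge(1-6\eta)m$ rows, and each $a$ uses at most $2/\gamma$ signed blocks. Assign each retained row the indicator of its block, with the sign of $PX_i$ there. Then $\|V\|^2\ge n$, and we may take $\theta=1-\eta$.

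Given $\Theta$, list the signed blocks used by each unmatched cluster, at cost $O(U/(\gamma s))=o(m)$. The pairs (row, signed block) form an $n$-subset of a set of size at most $2U/\gamma$. Hence $h(V)=o(m)$.

Given $\Theta'$, precede the same description by that of $\boldsymbol M$. By (8), $h'(V)\le K(\beta+6\eta+o(1))m$. Now (3) with $V'=V$ contradicts the second inequality in (1). Therefore $m<\gamma s$.

**5. The two cores agree entrywise.** We now have $H=O(\gamma s)$ and $U<s$. By (6), every cluster is matched, and we give partners the same label. Each mode has at most $O(H/\omega^2)+m\le\sqrt\gamma\,s$ stray rows.

A product of $K$ matched cells has mass at least $s/2$, and on it $\mathcal X$ equals an entry of $\mathcal C-\mathcal C'$. Its signed indicator is described by the other membership and $K$ labels, in $H+O(1)$ words. Thus (3) gives
$$\|\mathcal C-\mathcal C'\|_\infty=O(\sqrt\gamma)\le\omega.\tag{9}$$

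Let $\nu$ be the maximum of $s\cdot\#\{\text{stray rows in }a\}/|a|$ over all modes and all clusters $a$ of either candidate. Then $\nu\le\sqrt\gamma\,s$. For an array $y$ indexed by block labels, let $y^{\boldsymbol M}$ and $y^{\boldsymbol M'}$ be its expansions to slices under the two memberships. At most a fraction $K\nu/s$ of a block lies outside its counterpart. Using $(y_j-y_{j'})^2\le2y_j^2+2y_{j'}^2$, we get
$$\|y^{\boldsymbol M}-y^{\boldsymbol M'}\|^2=O(\nu/s)\,\|y^{\boldsymbol M}\|^2.\tag{10}$$

Write $C_a,C'_a$ for the slices of the cores. Take $n\ge\max\{1,\nu/\ell\}$ stray rows on one mode. For a row with label $a$ in $\Theta$ and label $b$ in $\Theta'$, choose arrays $y,y'$ in one of two ways.

- *Threshold choice.* Take $y=[C_a-C_b]_t$ and $y'=[C'_a-C'_b]_t$. The level comes from Lemma 1, applied to $(C_a-C_b)^{\boldsymbol M'}$ and $(C'_a-C'_b)^{\boldsymbol M'}$ with both projections equal to $P'$. This is allowed by (9).
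- *Single-block choice.* Take a label $j$ with $|C_a(j)-C_b(j)|\ge1$. Let $y=y'$ be its indicator, with the sign of this difference.

Let $V$ assign $y^{\boldsymbol M}$ to each row, and let $V'$ assign $y'^{\boldsymbol M'}$. Then $\|V\|^2\ge(1-o(1))n$. Since $\|PX_i-(\Theta_a-\Theta_b)\|_\infty\le\omega$, we may take $\theta=1-o(1)$.

Write $V-V'=W_1+W_2$, with slices $y^{\boldsymbol M}-y^{\boldsymbol M'}$ and $(y-y')^{\boldsymbol M'}$. Describe both by their rows, levels and signed blocks, noting that only $W_1$ needs $\boldsymbol M$. By (10) and Lemma 1,
$$\|W_1\|^2=O(\nu/s)\|V\|^2,\qquad h'(W_1)\le H+O(\ell^4\|V\|^2),$$
$$\|W_2\|^2=O(\omega^{1/4})\|V\|^2,\qquad h'(W_2)=O(\ell^4\|V\|^2).$$
As $\nu H/s=O(\gamma\ell n)=o(n)$ and $\ell^4\nu/s\to0$, $V'$ is close to $V$. Hence
$$(c/2-o(1))\|V\|^2\le\Big(\sqrt{h(V)}+\sqrt{h'(V')}\Big)^2.\tag{11}$$

**6. The misclassification rate.**

*The case $\epsilon d\ge2$.* We use the threshold choice, so a row's slice is determined by its two labels and a level.

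First suppose $\nu\ge\ell\epsilon d$. By symmetry, let a cluster $a$ of $\Theta$ attain $\nu$, and take its $n=\nu|a|/s\ge\nu$ stray rows. Naming $a$ costs $o(n)$. Given $\Theta$, the pairs (row, other label) form an $n$-subset of a set of size at most $|a|R$, and $|a|R/n=d/\nu\le1/\epsilon$. Given $\Theta'$, we need an $n$-subset of $[d]$. Both lengths are at most $(\alpha+o(1))n$, so (11) gives $c\le8\alpha+o(1)$. This is false, and hence $\nu<\ell\epsilon d$.

If $MCR\ge\epsilon$, some cell with labels $a\ne b$ has $n\ge\epsilon d\ge2$ rows. Take these rows. Name each of the two labels by a code in which a cluster of size $u$ costs $\log_d(d/u)+o(1)$. Then give the cell as a subset of its cluster in the known candidate. Partners have equal sizes up to a factor $1+o(1)$, so
$$h(V)+h'(V')\le2n\log_d\frac dn-(n-2)\log_d\frac{d^2}{|a||b|}+o(n)\le(2\alpha+o(1))n .$$
Since $(\sqrt h+\sqrt{h'})^2\le2(h+h')$, (11) again gives the contradiction $c\le8\alpha+o(1)$.

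*The case $\epsilon d=1$.* Suppose stray rows exist, and take a mode with the most of them, say $n_0$. Then $\nu\le n_0$. We sort these rows into three classes, one of which has $n\ge n_0/3$ rows.

The first class has $S((C_a-C_b)^{\boldsymbol M'})>Q$. The threshold choice gives $\|V\|^2\ge(1-o(1))Qn$, and listing rows, labels and levels costs at most $2n$ given either candidate. Then (11) gives $cQ\le16+o(1)$, which is false.

For the other rows use the single-block choice. By (9) and Lemma 2, either $j\in\Lambda(a)$ or $j\in\Lambda'(b)$, where $\Lambda,\Lambda'$ are the lists of the two cores. These alternatives define the second and third classes.

In the second class, given $\Theta$, we need the row, a sign and a position in $\Lambda(a)$. This costs $1+o(1)$ words. Given $\Theta'$, we need the row, a sign, the label $a$, and one of the at most $9Q$ labels where $|C'_a-C'_b|\ge1/2$. This costs at most $1+\beta+o(1)$ words. In the third class the two costs are exchanged. Either way, (11) gives $c\le2(1+\sqrt{1+\beta})^2+o(1)$, a contradiction. $\square$

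**Lemma 1.** *Let $P,P'$ be the block averages of two memberships whose clusters have at least $s$ rows. Suppose $x=Px$, $x'=P'x'$, $S(x)>0$, and $\|P(x-x')\|_\infty,\|P'(x-x')\|_\infty\le2\omega$. For large $d$, some level $t\ge\rho/2$ satisfies*
$$\|[x]_t\|^2\ge(1-\rho)^2S(x),\qquad\|[x]_t-[x']_t\|^2\le9\omega^{1/4}\|[x]_t\|^2 .$$

*Proof.* Let $t_0$ attain $S(x)$, let $\xi=\sqrt\omega$, and let $u(t)$ be the mass of $\{\max(|x|,|x'|)\ge t\}$. On $[t_0-\rho^2,t_0]$ we have $1\le u\le d^K$. This interval contains at least $\rho^2/(3\xi)$ adjacent windows $[t-\xi,t+\xi]$ centered at levels. Since $(1+\sqrt\xi)^{\rho^2/(3\xi)}>d^K$, one of them satisfies
$$u(t-\xi)\le(1+\sqrt\xi)\,u(t+\xi).$$
The first claim holds because $(1-\rho)t_0\le t\le t_0$.

The function $\phi(y)=\mathrm{sgn}(y)\min\{(|y|-t+\xi)_+,2\xi\}$ is nondecreasing and $1$-Lipschitz. Hence
$$\|\phi(x)-\phi(x')\|^2\le\langle\phi(x),P(x-x')\rangle-\langle\phi(x'),P'(x-x')\rangle\le8\omega\xi\,u(t-\xi).$$
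Wherever $[x]_t\ne[x']_t$, either $t\le\max(|x|,|x'|)<t+\xi$ or $|\phi(x)-\phi(x')|\ge\xi$. These entries have mass at most $(\sqrt\xi+16\xi)u(t)\le2\sqrt\xi\,u(t)$. It follows that $\|[x]_t-[x']_t\|^2\le8t^2\sqrt\xi\,u(t)$ and $\|[x]_t\|^2\ge t^2(1-2\sqrt\xi)u(t)$, which gives the second claim. $\square$

**Lemma 2.** *On each mode, a core $\mathcal C$ determines lists $\Lambda(a)$ of $O(\ell^6)$ block labels with the following property for large $d$. Let $\mathcal C'$ have the same shape, with lists $\Lambda'$ and $\|\mathcal C-\mathcal C'\|_\infty\le\rho/2$. Suppose $|C_a-C_b|>2\rho$ at no more than $q=2Q/\rho^2$ labels. Then every $j$ with $|C_a(j)-C_b(j)|\ge1/2$ belongs to $\Lambda(a)\cup\Lambda'(b)$.*

*Proof.* For an integer $p\ge0$, let $B(a,p)$ be the set of clusters $e$ such that $|C_a-C_e|>3p\rho$ at no more than $pq$ labels. Put $j$ in $\Lambda(a)$ if, for some $p\le3\ell$, at least a sixth of the $e\in B(a,p)$ have $|C_a(j)-C_e(j)|\ge1/5$. Since $3p\rho<1/5$, each $p$ contributes at most $6pq$ labels. So $|\Lambda(a)|=O(\ell^6)$.

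Define $B'$ from $\mathcal C'$ in the same way. The triangle inequality gives
$$B(a,p)\subseteq B'(b,p+1)\subseteq B(a,p+2).$$
As $1\le|B(a,p)|\le d$, some even $p\le2\ell$ has $|B(a,p+2)|\le3|B(a,p)|$.

For every $e\in B(a,p)$, the value $C_e(j)$ is at distance at least $1/4$ from $C_a(j)$ or from $C_b(j)$. If the first holds for at least half of them, then $j\in\Lambda(a)$. Otherwise at least half have $|C'_e(j)-C'_b(j)|\ge1/4-\rho\ge1/5$. They form at least a sixth of $B'(b,p+1)$, so $j\in\Lambda'(b)$. $\square$

**Lemma 3.** *There are constants $N_0,J$, depending only on $\eta$ and $Q$, such that the following hold for large $d$, on every mode of every candidate $\Theta$.*

*(a) Among any $N_0$ clusters, two satisfy $S(\Theta_a-\Theta_b)\ge2(1-2\eta)^2$.*

*(b) Let $\mu$ be a slice that is constant on blocks. All but $O(\ell^{6J})$ of the clusters with $S(\Theta_a-\mu)\le Q$ have a block in $\Lambda(a)$ on which $|\Theta_a-\mu|\ge1-\eta$.*

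*Proof.* Put $x_a=\Theta_a-\mu$ and $J=\lfloor Q/\eta^2\rfloor$. We first show that, for a constant $A$ and every $T\ge1$, any $AT^J$ clusters with $S(x_a)\le Q$ include $a_1,\dots,a_T$ with distinct blocks $j_1,\dots,j_T$ such that
$$|x_{a_u}(j_u)|\ge1-\eta,\qquad|x_{a_v}(j_u)|\le\eta\quad(v\ne u).\tag{12}$$

The set $F_a=\{j:|x_a(j)|>\eta\}$ has at most $J$ elements, and $\|x_a\|_\infty\le\sqrt Q$. Divide $[-\sqrt Q,\sqrt Q]$ into $O(1)$ bins of length at most $1/2$. By the gap condition, two clusters cannot have the same $F_a$ and the same bins on it. So each set occurs $O(1)$ times.

The Erdős–Rado lemma [13] states that more than $n!(p-1)^n$ distinct sets of size $n$ include $p$ sets whose pairwise intersections all equal one kernel. Pigeonhole on $|F_a|$, apply this lemma with $p$ a large constant multiple of $T$, and pigeonhole on the bins over the kernel. We obtain $T+1$ such sets whose vectors have the same bins on the kernel.

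Any two of these vectors differ by at least $1$ on some block. That block is neither in the kernel nor outside both sets. So it belongs to exactly one of the $T+1$ sets, and the corresponding vector has magnitude at least $1-\eta$ there. At most one vector lacks such a block, which proves (12).

For (a), let $\mu$ be the slice of one of the clusters. If some $S(x_a)>Q$, we are done. Otherwise (12) with $T=2$ gives two slices that differ by at least $1-2\eta$ on two blocks.

For (b), take $T=\max_a|\Lambda(a)|+2$, and suppose there are $AT^J$ exceptional clusters. Choose $a_u,j_u$ among them as in (12), so that $j_u\notin\Lambda(a_u)$. For $u\ge2$, the slices of $a_u$ and $a_1$ differ by more than $2\rho$ on at most $2Q/\rho^2$ blocks, and by at least $1/2$ on $j_u$. Lemma 2 with $\mathcal C'=\mathcal C$ gives $j_u\in\Lambda(a_1)$. Then $|\Lambda(a_1)|\ge T-1$, a contradiction. $\square$

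## 2 Discussion

### 2.1 Least squares estimator

The bounds in [1, 2] concern the likelihood and least squares estimators, which coincide under Gaussian noise. The next example shows that no sharper analysis of them can reach Theorem 1.1 when $\beta>1/K$.

**Theorem 2.1.** *Let $K\ge3$, $1/K<\beta<1/2$ and $d=Rs$, where $R=1/\tau=d^{\beta+o(1)}$ and $s$ are even. Let all clusters have size $s$, let the core be $\sqrt\delta$ at each $(r,\dots,r)$ and zero elsewhere, and let the noise be $N(0,\sigma^2)$. Consider the MLE with an unrestricted core, with or without the constraint that proportions are at least $\tau$. If*
$$\Delta^2=o\big(\sqrt{R^K/d}\big),\qquad\text{equivalently}\qquad\delta^2\tau^{3K-2}d^{2K-1}=o(\sigma^4),$$
*then $\max_kMCR(\hat{\boldsymbol M}_k,\boldsymbol M_k)\ge\tau^2/(\log d)^2$ with probability tending to $1$.*

*Proof.* Take $\sigma=1$, use the ordinary Frobenius norm, and put $N=R^K$. The MLE maximizes $\|\Pi\mathcal Y\|^2$, where $\Pi$ is the projection onto tensors that are blockwise constant for a candidate membership. We have $\|\Theta\|^2=d\Delta^2$, and there are at most $R^{Kd}$ candidates. By a union bound, with probability $1-o(1)$ all of them satisfy $|\langle\Pi\Theta,\mathcal E\rangle|\le\|\Theta\|\sqrt{2Kd\ell}$. Since $N/d$ grows polynomially, uniformly in $\Pi$,
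$$\|\Pi\mathcal Y\|^2=\|\Pi\mathcal E\|^2+o(\sqrt{dN}).\tag{13}$$

1. Call a candidate accurate if $MCR<\tau^2/\ell^2$ on every mode. Each true cluster has a cell with at least $\tau^2d$ rows. For an accurate candidate these cells lie in distinct estimated clusters, and the other cells contain at most $d/\ell^2$ rows per mode. Up to relabeling there are thus at most $(dR+1)^{Kd/\ell^2}=e^{o(d)}$ accurate candidates. Each $\|\Pi\mathcal E\|$ is $1$-Lipschitz with mean at most $\sqrt N$. By Gaussian concentration, with probability $1-o(1)$ they all satisfy $\|\Pi\mathcal E\|^2\le N+o(\sqrt{dN})$.

2. Let $F$ be the maximum of $\|\Pi\mathcal E\|$ over memberships with equal cluster sizes. Fix such partitions on modes $2,\dots,K$. The normalized block sums of the noise in row $i$ form independent vectors $g_i\sim N(0,I_p)$, with $p=R^{K-1}$. Divide the rows into $R/2$ groups, each consisting of $s$ pairs.

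   In one group, let $w_1,\dots,w_s$ be the differences within pairs, divided by $\sqrt2$. Splitting every pair between two clusters according to signs $\kappa_t$ contributes
   $$\frac1{2s}\Big\|\sum_ig_i\Big\|^2+\frac1s\Big\|\sum_t\kappa_tw_t\Big\|^2$$
   to $\|\Pi\mathcal E\|^2$. Let $w=\sum_{t\le s/2}w_t$. Choose $\kappa_t=1$ for $t\le s/2$ and $\kappa_t=\mathrm{sgn}\langle w_t,w\rangle$ otherwise. Given $w$, the latter vectors $\kappa_tw_t$ are independent with mean $\sqrt{2/\pi}\,w/\|w\|$. The expected contribution is therefore at least $2p+\sqrt{2/\pi}\,\mathbb E\|w\|\ge2p+c_1\sqrt{sp}$, for a constant $c_1>0$.

   Summing over groups gives $\mathbb EF^2\ge N+\frac{c_1}2\sqrt{dN}$. Since $F$ is $1$-Lipschitz, $\mathrm{Var}\,F\le1$. As $d=o(N)$, Chebyshev's inequality gives $F\ge\sqrt N+c_2\sqrt d$ with probability $1-o(1)$, for a constant $c_2>0$.

By (13), with probability $1-o(1)$ a balanced candidate beats every accurate one. $\square$

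For example, take $K=3$ and $\beta=0.4$. Exact recovery is possible throughout $\mathcal P(\tau,\delta)$ at $\Delta^2=9.6\log d$. In the model above, even at $\Delta^2=d^{0.09}$, the MLE improves on the $MCR$ of a random partition by at most a factor of about $(\log d)^2$ on some mode.

### 2.2 Earlier thresholds

Han, Luo, Wang and Zhang [3] locate the polynomial order of the statistical limit for exact recovery, using balanced clusters and Euclidean separation between slices. For Gaussian mixtures under Euclidean separation, Even, Giraud and Verzelen [4] show that unknown means add a dimension term to the threshold. With $d$ points, $R$ groups and dimension $R^{K-1}$, that term is $\sqrt{R^K/d}$ up to logarithms. It also appears in their biclustering guarantee [5], and it suggested the scale in Theorem 2.1. Under the entrywise gap of [1, 2], and in the range of Theorem 1.1, this term disappears from the minimax threshold, although the MLE still pays it.

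The lower-bound arguments in Step 1 are of known types. The constant $8$ is familiar from Gaussian mixtures [6]. The second construction is the planted submatrix or subtensor problem [7, 8, 9], and the third is a version of the model with many submatrices in [10]. Those works treat a single mode or a prescribed core pattern. The main new statement here is that, in the stated range, these three examples are the worst cases among all unknown cores and all cluster sizes. Using code lengths to weight a union bound follows Barron and Cover [11], and Lemma 2 adapts the ball-growing idea used by Awerbuch and Peleg [12].

### 2.3 Which conditions does the threshold need?

Hu [1, Section 2.3] asks for the weakest conditions for clustering accuracy, and notes that the expected profile likelihood has a remainder depending on the membership. For independent sub-Gaussian noise, we can say the following.

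1. **Gap.** In the range of Theorem 1.1, $\Delta^2\ge c^*\log d$ is necessary and sufficient in the minimax sense, up to a factor arbitrarily close to $1$. For $K\le8$, allowing one misplaced row per ordered pair of clusters ($\epsilon=2/d$) gives $c^*=8$. Allowing none gives the larger constant $2(1+\sqrt{1+\beta})^2$.

2. **Loss and variance.** Part (b) uses no likelihood, no lower bound on the variances and no bound on $\|\mathcal C\|_{\max}$. The tests (2) are linear in the residual, so unequal variances create no bias.

3. **Range.** The condition $\alpha\ge2\beta$ was used only to obtain $c>16\beta$ and $\epsilon=o(\tau)$. For $K\ge8$ the theorem therefore holds for all $\beta<\alpha\le1$. We do not settle $\beta\ge1/2$, the range $\beta<\alpha<2\beta$ for $K<8$, or the threshold for polynomial-time estimators.
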